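# Marginal Identification and Sequential Change-point Detection for High Order Beta Autoregressions with Exogenous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitoring scheme built on the empirical distribution function is designed for changes that move the marginal distribution. In a Gaussian AR($p$) model, a $p$-dimensional family of parameter changes leaves that distribution fixed. We ask which changes are hidden in this way in the generalized Beta AR($p$) model of Liu and Andrews, with the truncated logit $x$-link and a truncated Gaussian exogenous variable. For all parameter values, we prove that the law of one observation determines the dispersion and the intercept, and leaves finitely many candidates of any given order for the other coefficients. Outside an explicit finite union of hyperplanes, it determines every coefficient together with its lag, up to a dilation of time and a delay or sign reversal of the exogenous variable. The competing model may have different orders and a different Gaussian input. As a consequence, in a model with $r$ parameters, monitoring the marginal distribution at almost any $r+1$ points detects every parameter change that alters the law of the process, at the optimal rate $m^{-1/2}$.

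## 1 Introduction

In sequential change-point detection as formulated in [1], new observations are compared with a stable training sample of size $m$. For dependent data, three common objects of comparison are a likelihood score, the distribution of a block of consecutive observations, and the marginal distribution.

The first two use the time order of the data. In [2], Liu and Andrews introduce the generalized Beta AR($p$) model and monitor its score when $p=1$. In [3], the authors apply a distributional detector to lag embeddings of a series.

Marginal detectors need neither a fitted model nor a choice of lags. In [4], the whole empirical cumulative distribution function (CDF) is monitored. In [5], it is monitored at finitely many points, and object-valued data are treated in [6]. In [7], Liu and Andrews apply a finite-point detector to the generalized Beta AR($p$) model and show that its power tends to one. These consistency results take a change of the marginal distribution as a hypothesis. In [7] this is Assumption 3(d), which requires the two CDFs to differ at a monitored point.

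The hypothesis can be very restrictive. A Gaussian AR($p$) model has $p+2$ parameters, and its marginal distribution reveals two functions of them. It is therefore natural to ask which changes of a Beta autoregression satisfy it. For instance, can the histogram of a series show that two lag coefficients have been exchanged?

The closest identification results that we know concern linear systems. In [8] and [9], the authors obtain generic identifiability of first-order systems with non-Gaussian noise from the stationary law of the state vector. Here the state has $p$ autoregressive coordinates, and the law of only one is available. In [10] and [11], it is shown that $2r+1$ generic measurements separate the distinguishable values of an $r$-dimensional parameter, but distinguishability itself is not established. It does not follow from mixture theory either, since Beta mixtures are not identifiable in general [12].

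In this work, we answer the question for the $x$-link and the type of exogenous variable simulated in [7]. Because the regressors are truncated, the linear predictor has a piecewise analytic density. We decompose this density by a device modeled on the cone decomposition of Varchenko [13] and Lawrence [14]. Analytic continuation of the pieces gives the law that the predictor would have if one regressor were not truncated. Repeating this operation inside the tail of that law shows which coefficient follows which.

Section 2 defines the model and develops these tools. Section 3 contains the identification theorems. Section 4 derives the power of the detector of [7] without assuming a marginal change, and Section 5 applies the results to the designs simulated there. The longer proofs are collected in the Appendix.

## 2 Generalized Beta AR($p$) Model

### 2.1 Model Specification

Fix $M>0$ and put $T(y)=\min\{\max\{y,-M\},M\}$. For $X_t\in(0,1)$, write
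$$Y_t=\log\frac{X_t}{1-X_t},\qquad Z_t=T(Y_t).$$
Thus $Z_t$ is the truncated logit of $X_t$.

**Assumption 1.** The exogenous variable is $W_t=T(G_t)$, with input $G_t=\mu_G+\sum_{l\ge0}\psi_le_{t-l}$. The $e_t$ are i.i.d. $N(0,1)$, $\psi_0\ne0$, and $\psi_l\to0$ geometrically.

This covers causal Gaussian ARMA processes truncated to any interval, after an affine change of scale. Define
$$a(u)=\frac{\tau}{1+e^{-u}},\qquad b(u)=\tau-a(u),\qquad B(u)=\frac{\Gamma(a(u))\Gamma(b(u))}{\Gamma(\tau)}.$$
Given the whole sequence $e=\{e_s\}$ and $\{X_s:s<t\}$, the model is
$$X_t\sim\mathrm{Beta}\big(a(\eta_t),b(\eta_t)\big),\qquad \eta_t=\varphi_0+\sum_{i=1}^p\varphi_iZ_{t-i}+\sum_{j=0}^q\phi_jW_{t-j},\qquad t\in\mathbb Z. \tag{1}$$
The conditional density of $Y_t$ is $K(y\mid\eta_t)$, where
$$K(y\mid u)=\frac{e^{a(u)y}(1+e^{y})^{-\tau}}{B(u)}=\frac{e^{-b(u)y}(1+e^{-y})^{-\tau}}{B(u)}. \tag{2}$$

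The parameter is $\theta=(\tau,\varphi_0,\dots,\varphi_p,\phi_0,\dots,\phi_q)\in\Theta=(0,\infty)\times\mathbb R^{r-1}$, with $p\ge1$ and $r=p+q+3$. In a model without an exogenous variable, the $\phi_j$ are omitted and $r=p+2$. Coefficients beyond the orders are zero. We set
$$\varphi(z)=\sum_{i\ge1}\varphi_iz^i,\qquad \phi(z)=\sum_{j\ge0}\phi_jz^j,\qquad \xi=(Z_{-1},\dots,Z_{-p},W_0,\dots,W_{-q}).$$
The CDF of $X_t$ is $F$ or $F_\theta$. A prime always refers to a second model with the same $M$. The letters $C$ and $\delta$ denote positive constants that may vary, and $f\asymp g$ means that $f/g$ is eventually between two positive constants. Assumption 1 is in force throughout.

### 2.2 Properties of the Linear Predictor

We begin with some standard consequences of Doeblin's condition.

**Lemma 2.1.** Fix the orders, the input and a compact set $\mathcal K\subset\Theta$. The constants below are uniform over $\mathcal K$.

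(a) Model (1) has a solution that is unique in law. It is strictly stationary, and $(X_s,e_s)_{s\le t}$ is independent of $(e_s)_{s>t}$.

(b) The law $P_\theta$ of $\xi$ is continuously differentiable in $\theta$ in the total variation norm.

(c) For every $x$ and $m$, $\;E\max_{k\le m}\big|\sum_{t=1}^k\{\mathbf 1(X_t\le x)-F(x)\}\big|^2\le Cm$.

(d) A process that follows (1) after time $t_0$, from arbitrary earlier values, can be coupled with the stationary solution so that the expected number of disagreements after $t_0$ is at most $C$.

Appendix 1 gives the proof.

Call a term of (1), other than the intercept, *active* if its coefficient is nonzero. Listing the active terms, we have
$$\eta_0=\varphi_0+\sum_{\alpha=1}^nc_\alpha T(U_\alpha).$$
Each $U_\alpha$ is some $Y_{-i}$ (an autoregressive term) or some $G_{-j}$ (an exogenous term). For $\epsilon\in\{-1,1\}^n$, put
$$v_\epsilon=\varphi_0+M\sum_\alpha\epsilon_\alpha|c_\alpha|.$$
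Let $V$ be the set of these numbers, with extremes $v_-$ and $v_+$. The vector $(U_\alpha)$ has a strictly positive density. Hence $\eta_0$ has support $[v_-,v_+]$, and its set of atoms is exactly $V$.

**Definition 1.** A finite signed measure is *piecewise analytic* on an open interval $I$ if it has compact support in $I$ and consists of finitely many atoms and a density $\sum_v\mathbf 1(u>v)j_v(u)$. The sum is over finitely many $v\in I$, and each $j_v$ is real analytic on all of $I$. We call $j_v$ the *jump* at $v$.

The jump is the difference of the analytic pieces on the two sides of $v$. So it is determined by the measure and depends linearly on it.

**Definition 2.** A *weight* is a real measurable function $w(\xi,W_1,\dots,W_p)$, defined for all $\xi\in\mathbb R^{p+q+1}$. We require a bounded holomorphic extension in $\xi$ to a neighborhood of each compact set, uniformly in $W_1,\dots,W_p\in[-M,M]$.

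To *release* the term $\alpha$ is to run the model with one modification: the single variable $U_\alpha$ enters all predictors, and $\xi$, without truncation. We write $f_\alpha^w$ for the density of the measure $E[w;\eta_0\in du]$ in the released model, and $f_\alpha$ when $w=1$.

The next result recovers the released models from the original one.

**Proposition 2.1.** Let $n\ge1$ and let $w$ be a weight. There are real analytic functions $j^w_\epsilon$ on $\mathbb R$ such that $E[w;\eta_0\in du]$ consists of atoms in $V$ and the density $\sum_\epsilon\mathbf 1(u>v_\epsilon)j_\epsilon^w(u)$. On all of $\mathbb R$,
$$\sum_\epsilon j_\epsilon^w=0,\qquad\sum_{\epsilon:\,\epsilon_\alpha=-1}j_\epsilon^w=f_\alpha^w. \tag{3}$$

See Appendix 2 for the proof. We shall play two kinds of tail behavior against each other.

**Definition 3.** A function is *elementary* if, for large $u$, it is a convergent power series in $e^{-u}$. It is *diffuse with exponent* $\kappa\in\mathbb R$ if, as $u\to\infty$,
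$$f(u)=e^{-\kappa u}\Big(\int e^{-xu}\Lambda(dx)+O(e^{-\delta u})\Big),$$
where $\Lambda$ is a finite positive measure on $[0,\infty)$ with $\Lambda((0,\varepsilon))>0$ for every $\varepsilon>0$.

**Lemma 2.2.** A diffuse function is not elementary. Neither is the difference of two diffuse functions with distinct exponents. An elementary function that is $O(e^{-\delta u^2})$ vanishes for large $u$.

*Proof.* A nonzero elementary function equals $e^{-lu}(c+O(e^{-u}))$ for some integer $l\ge0$ and $c\ne0$. This proves the last claim. If the function were also diffuse, we would have $\kappa=l$ and $\Lambda(\{0\})=c$. Then $\int_{(0,\infty)}e^{-xu}\Lambda(dx)$ would decay exponentially, contrary to the condition on $\Lambda$. Finally, the difference in the second claim is, up to sign, diffuse with the smaller exponent. ∎

Let $\nu^w$ be the image of the measure $E[w/B(\eta_0);\eta_0\in du]$ under the map $a$, and write $\nu$ when $w=1$.

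**Proposition 2.2.**

(a) If $\alpha$ is exogenous, then $0<f_\alpha(u)=O(e^{-\delta u^2})$ and $\log\int_u^\infty f_\alpha\sim-u^2/(2c_\alpha^2\operatorname{Var}G_0)$ as $u\to\infty$.

Now let $\alpha$ be the active autoregressive term at lag $i$.

(b) The function $f_\alpha$ is diffuse. Its exponent is $b(v_+)/|\varphi_i|$ if $\varphi_i>0$, and $a(v_-)/|\varphi_i|$ if $\varphi_i<0$.

(c) There are a finite set $\mathcal S\subset[0,\tau)$ containing $0$ and weights $w_\gamma$ such that, as $t\to\infty$,
$$|\varphi_i|f_\alpha(-\varphi_it)=\sum_{\gamma\in\mathcal S}\int e^{-(x+\gamma)t}\,\nu^{w_\gamma}(dx)+O(e^{-\tau t}). \tag{4}$$

(d) These weights can be chosen with the following property. For any active term $\beta$, let $c_\beta^+$ be the coefficient of the same series $i$ lags further back. That is, $c_\beta^+=\varphi_{l+i}$ for the term $\varphi_lZ_{-l}$, and $c_\beta^+=\phi_{j+i}$ for the term $\phi_jW_{-j}$. Then, as $u\to\infty$,
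$$f_\beta^{w_0}(u)\asymp e^{-\kappa_\beta u}f_\beta(u),\qquad\kappa_\beta=\frac{\tau c_\beta^+}{\varphi_ic_\beta}. \tag{5}$$
If $\beta$ is autoregressive, then $f_\beta^{w_0}$ is diffuse, and its exponent is that of $f_\beta$ plus $\kappa_\beta$.

This is proved in Appendix 3. Part (d) carries the information about the order of the lags.

## 3 Identification from the Marginal Distribution

### 3.1 The Dispersion Parameter and the Intercept

Every Beta law with dispersion $\tau$ is a mixture of two Beta laws with dispersion $\tau+1$. So even the identification of $\tau$ has to use the structure of (1). The following lemma is used here and again in Section 3.2.

**Lemma 3.1.** Let $\mu$ be piecewise analytic on $\mathbb R$, and let $\tilde\mu$ be the image of $\mu(du)/B(u)$ under $a$. Then $\tilde\mu$ is piecewise analytic on $(0,\tau)$. Suppose that on $(0,\tau)$ it equals a finite sum of measures, each piecewise analytic on an interval whose right endpoint exceeds $\tau$. Then every jump of $\mu$ is elementary.

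*Proof.* The map $a$ is an analytic diffeomorphism from $\mathbb R$ onto $(0,\tau)$, with derivative $ab/\tau$. This gives the first claim. It also relates the jump $j$ of $\mu$ at $v$ to the jump $g$ of $\tilde\mu$ at $a(v)$:
$$j(u)=g(a(u))\,\frac{\Gamma(1+a(u))\Gamma(1+b(u))}{\Gamma(1+\tau)}.$$
Near $a(v)$, the function $g$ is the sum of the jumps of the summands. Each of these is analytic on a neighborhood of $[a(v),\tau]$, so $g$ continues analytically across $\tau$. Since $a(u)=\tau/(1+e^{-u})$, the function $j$ is elementary. ∎

**Theorem 3.1.** Consider two models (1), with arbitrary parameters, orders and inputs. If $F'=F$, then $\tau'=\tau$, $\varphi_0'=\varphi_0$, and $\eta_0'$ has the same law as $\eta_0$. Given the first model and the orders of the second, only finitely many $\theta'$ are possible.

*Proof.* By (2), the density of $Y_0$ is $(1+e^y)^{-\tau}\hat\nu(y)$, where $\hat\nu(y)=\int e^{xy}\nu(dx)$ is entire. Suppose that $L=\tau'-\tau>0$. Then $\hat\nu'(y)=(1+e^y)^L\hat\nu(y)$ on $\mathbb R$. Residues of the logarithmic derivatives at a zero of $1+e^y$ show that $L$ is an integer. Therefore
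$$\nu=\nu'-\sum_{l=1}^L\binom Ll\nu(\cdot-l). \tag{6}$$
If the first model has no active term, then $\nu'$ is supported on exactly $L+1\ge2$ points. This is impossible, because its support is an interval.

Otherwise, Lemma 3.1 and (6) show that all jumps of the law of $\eta_0$ are elementary. By (3) and $v_\epsilon=v_+-2M\sum_{\alpha:\epsilon_\alpha=-1}|c_\alpha|$,
$$-\frac1{2M}\sum_{v\in V}v\sum_{\epsilon:\,v_\epsilon=v}j^1_\epsilon=\sum_\alpha|c_\alpha|f_\alpha .$$
The left side is elementary. By Proposition 2.2(a,b), the right side is diffuse if some autoregressive term is active. If none is, it is positive and $O(e^{-\delta u^2})$. Both cases contradict Lemma 2.2.

By symmetry, $\tau'=\tau$. Hence $\nu'=\nu$, and the predictors have the same law. In particular $V'=V$, so $\varphi_0'=(v_-+v_+)/2=\varphi_0$. Every number $2M|c'_\alpha|$ belongs to the finite set $V-v_-$, which proves the last claim. ∎

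### 3.2 The Coefficients and Their Lags

The next assumption concerns only the model before the change. It removes finitely many hyperplanes from $\Theta$.

**Assumption 2.** $\varphi_0\ne0$, and no nontrivial linear combination of $\varphi_1,\dots,\varphi_p,\phi_0,\dots,\phi_q$ with multipliers in $\{0,\pm1,\pm2\}$ is zero.

**Theorem 3.2.** Let $\theta$ satisfy Assumption 2, and let $\theta'$ be any parameter of any orders. There is an input $G'$ satisfying Assumption 1 for which $F'=F$ if and only if
$$\tau'=\tau,\qquad\varphi_0'=\varphi_0,\qquad\varphi'(z)=\varphi(z^k),\qquad\phi'(z)=\pm z^h\phi(z^k) \tag{7}$$
for some integers $k\ge1$ and $h\ge0$. If the model has an exogenous variable, every such input satisfies $\operatorname{Var}G_0'=\operatorname{Var}G_0$.

The proof occupies Appendix 4. Thus a change of $\theta$ outside (7) cannot be concealed by a simultaneous change of the Gaussian input. A change of the input variance is always visible. A pure level shift of the input is visible too.

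**Proposition 3.1.** Let two models with an exogenous variable share a parameter that satisfies Assumption 2. If their inputs have the same autocovariances and different means, then $F'\ne F$.

Appendix 5 gives the proof.

**Remark 1.** Some restrictions are necessary. If $\varphi_0=0$ and there is no exogenous variable, then $Y_t$ is symmetric and $(-1)^tY_t$ follows the model with polynomial $\varphi(-z)$. This gives further hidden changes. If the second input could have any bounded law, we could reproduce $F$ with no autoregression at all, using i.i.d. inputs distributed as $\eta_0$.

**Remark 2.** We do not classify the hidden changes on the hyperplanes excluded by Assumption 2, where only Theorem 3.1 applies. Nor do we treat other $x$-links, or changes of the input alone that preserve its variance and alter its autocorrelations.

## 4 Power of the Test Statistic

Let $\hat F_{1:k}$ be the empirical CDF of $X_1,\dots,X_k$. We evaluate CDFs coordinatewise on a grid $\boldsymbol x\in(0,1)^d$. The test statistic of [7] is
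$$\mathcal T_m=\sup_{1<s\le N+1}\rho^2(s)\,D_m(s)^T\boldsymbol AD_m(s),\qquad D_m(s)=\frac{\lfloor ms\rfloor}{\sqrt m}\big(\hat F_{1:\lfloor ms\rfloor}(\boldsymbol x)-\hat F_{1:m}(\boldsymbol x)\big).$$
Here $N>0$ is fixed and $\boldsymbol A$ is positive definite. The weight functions of [7] satisfy $0<\rho(s)\le C(s-1)^{-\gamma_0}$ with $0\le\gamma_0<1/2$, and this is all that we need.

The CDFs are analytic on $(0,1)$. Hence any single change that is visible by Section 3 satisfies Assumption 3(d) of [7] for almost every grid. In practice, however, the grid is chosen first, and it should work against all changes at once.

For the rest of this section, fix the orders, the input and a parameter $\theta$ satisfying Assumption 2. Put
$$\mathcal E=\{\theta'\in\Theta:F_{\theta'}=F_\theta\}.$$
Let $\bar\theta$ be $\theta$ with all $\phi_j$ negated. Theorem 3.2 gives $\mathcal E\subset\{\theta,\bar\theta\}$. Using $\bar\theta$ amounts to replacing $G$ by $-G$. So Proposition 3.1 gives $\mathcal E=\{\theta\}$ when $\mu_G\ne0$. When $\mu_G=0$, the two parameters generate the same law of $\{X_t\}$. In either case, *a parameter change alters the marginal distribution if and only if it alters the law of the process.*

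**Theorem 4.1.**

(a) Let $d\ge r+1$. Almost every grid $\boldsymbol x\in(0,1)^d$ has the following property. For every compact $\mathcal K\subset\Theta$ there is $\delta>0$ such that
$$|F_{\theta'}(\boldsymbol x)-F_\theta(\boldsymbol x)|\ge\delta\operatorname{dist}(\theta',\mathcal E)\qquad\text{for all }\theta'\in\mathcal K. \tag{8}$$

(b) Let $d\le r-1$. For every grid, every neighborhood of $\theta$ contains two parameters whose CDFs differ but agree on the grid. The same holds for agreement of $d$ prescribed quantiles.

The proof is given in Appendix 6. Its dimension count follows the idea of [10] and of the finite witness theorem in [15]. The case $d=r$ is left open.

**Theorem 4.2.** Let the grid have the property in Theorem 4.1(a). If there is no change, then $\mathcal T_m=O_P(1)$. Suppose instead that the parameter switches from $\theta$ to $\theta'$ after time $\lfloor ms^*\rfloor$, where $1\le s^*<N+1$. Then, for every compact $\mathcal K\subset\Theta$, every threshold $c$ and every sequence $\omega_m\to\infty$,
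$$P(\mathcal T_m\ge c)\to1\quad\text{uniformly over }\big\{\theta'\in\mathcal K:\operatorname{dist}(\theta',\mathcal E)\ge\omega_m/\sqrt m\big\}.$$

*Proof.* Suppose first that there is no change, and let $I_t$ be the vector of centered indicators at the grid points. With $k=\lfloor ms\rfloor-m$,
$$\sqrt m\,D_m(s)=\sum_{t=m+1}^{m+k}I_t-\frac km\sum_{t=1}^mI_t .$$
This vanishes for $k=0$. By Lemma 2.1(c), the supremum of $\rho(s)|D_m(s)|$ over $2^j\le k<2^{j+1}$ has $L^2$ norm at most $C(2^j/m)^{1/2-\gamma_0}$. The sum of these bounds over $2^j\le Nm$ is bounded.

Under a change, Lemma 2.1(c,d) gives, uniformly over $\mathcal K$,
$$D_m(N+1)=\sqrt m\,(N+1-s^*)\big(F_{\theta'}(\boldsymbol x)-F_\theta(\boldsymbol x)\big)+O_P(1).$$
By (8), the first term has norm at least a constant times $\omega_m$. The result follows because $\boldsymbol A$ is positive definite. ∎

**Remark 3.** The rate cannot be improved, even by a test that knows the model and observes $W_t$. For $\theta'$ near $\theta$, the Kullback–Leibler divergence between the conditional Beta laws is at most $C|\theta'-\theta|^2$. The divergence between the two laws of the whole sample is therefore bounded when $|\theta'-\theta|=O(m^{-1/2})$. In that case no test of fixed level below one has power tending to one.

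## 5 Application to the Simulation Designs of Liu and Andrews

The first design in [7] has $M=\log999$, $\tau=100$, $\varphi_0=0.5$ and $(\varphi_1,\varphi_2,\varphi_3)=(0.1,0.2,0.2)$. It has one exogenous term, with $\phi_0=5/\log999$ on our scale. These coefficients violate Assumption 2. Theorem 3.1 still shows that at most finitely many other parameters of the same orders have the same marginal distribution.

Now replace the autoregressive coefficients by $(0.05,0.15,0.45)$. Assumption 2 holds, because their ratios are $1:3:9$ and $\phi_0$ is irrational. Here $r=6$. So almost every grid of seven points detects all changes of $\theta$ other than $\phi_0\mapsto-\phi_0$, including every rearrangement of the three coefficients.

The second design in [7] has $p=3$ and $q=2$, so $r=8$, and it monitors five quantiles. By Theorem 4.1(b), some parameter changes in a model of these orders move the marginal distribution while preserving all five quantiles. Under Assumption 2, almost every grid of nine points avoids this.

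These conclusions are asymptotic. We give no numerical bound on $\delta$ in (8), and it may be small.

## Appendix

### Appendix 1. Proof of Lemma 2.1

Given $e$, the vector of the last $p$ values of $Y$ is an inhomogeneous Markov chain, with kernels $\Pi_t$. The predictors are bounded uniformly over $\mathcal K$, so $K(y\mid\eta_t)\ge\delta\mathbf 1(0<y<1)$. Any $p$ consecutive steps therefore satisfy Doeblin's condition, uniformly in $e$ and $\theta$. It follows that $l$ steps contract signed measures of total mass zero by a factor $Ce^{-\delta l}$. The usual coupling gives (d).

For any initial law $\pi$, the laws $\pi\Pi_{-l}\cdots\Pi_t$ converge as $l\to\infty$. The limit does not depend on $\pi$ and is a time-invariant function of $(e_s)_{s\le t}$. This gives (a).

The kernels have first and second $\theta$-derivatives that are uniformly bounded in operator norm. The derivative of $\pi\Pi_{-l}\cdots\Pi_{-1}$ is
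$$\sum_{s=1}^l\pi\Pi_{-l}\cdots\Pi_{-s-1}(\partial_\theta\Pi_{-s})\Pi_{-s+1}\cdots\Pi_{-1}.$$
The operator $\partial_\theta\Pi_{-s}$ produces measures of mass zero, so the $s$th term has norm at most $Ce^{-\delta s}$. Each term converges as $l\to\infty$, uniformly in $e$ and $\theta\in\mathcal K$. Hence the derivatives converge uniformly, and integration over $e$ gives (b).

For (c), put $I_t=\mathbf 1(X_t\le x)-F(x)$ and $\mathcal F_t=\sigma(X_s,e_s:s\le t)$. Restart the chain from a fixed state at time $\lceil t/2\rceil$. This changes $E[I_t\mid e,\mathcal F_0]$ by at most $Ce^{-\delta t}$. The result is a function of $W_{\lceil t/2\rceil-q},\dots,W_t$ that is $C$-Lipschitz in each argument. Deleting the innovations $e_s$, $s\le0$, from these arguments costs $Ce^{-\delta t}$ in $L^1$ and makes the function independent of $\mathcal F_0$. Since $I_t$ is bounded, $\|E[I_t\mid\mathcal F_0]\|_2\le Ce^{-\delta t}$.

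As in [16], the series $S_t=\sum_{l\ge1}E[I_{t+l}\mid\mathcal F_t]$ converges in $L^2$, and $I_t+S_t-S_{t-1}$ is a stationary martingale difference sequence. Doob's inequality and the bound $E\max_{0\le t\le m}S_t^2\le(m+1)ES_0^2$ give (c). ∎

### Appendix 2. Proof of Proposition 2.1

Replacing $U_\alpha$ by $-U_\alpha$ where necessary, we may take $c_\alpha>0$. Put $\ell=\max(p,q)$ and condition on $(Y_s,e_s)_{s<-\ell}$. The conditional density of $(G_{-\ell},\dots,G_p,Y_{-\ell},\dots,Y_{-1})$ is
$$\mathfrak n(g-\hat g)\prod_{s=-\ell}^{-1}K(y_s\mid\eta_s). \tag{9}$$
Here $\mathfrak n$ is a fixed nonsingular centered Gaussian density. The conditional mean $\hat g$ is a possibly degenerate Gaussian vector.

Multiply (9) by $w$. Each active variable appears in two roles: as an argument $x_\alpha$ of its own density, and as a regressor $z_\alpha$ in $w$ and in the predictors. Treat $x$ and $z$ as separate variables. Integrate out the other variables in (9), take the expectation over the past, and call the result $\Psi(x,z)$. Then
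$$H(u):=E[w;\eta_0\le u]=\int\Psi(x,T(x))\,\mathbf 1(\varphi_0+c\cdot T(x)\le u)\,dx,$$
where $T$ acts coordinatewise.

Let $z$ range over a small complex neighborhood of a compact real set. Then all $a(\eta_s)$ stay in a compact subset of the strip $0<\operatorname{Re}a<\tau$. By (2), $|K(y\mid\eta_s)|\le Ce^{-\delta|y|}$ for $|\operatorname{Im}y|<1$. On such strips the expected modulus of the Gaussian factor is at most $Ce^{-\delta|g|^2}$. Therefore, for these $z$ and for $|\operatorname{Im}x_\alpha|<1$,
$$\Psi\text{ is holomorphic and }|\Psi(x,z)|\le Ce^{-\delta|x|}. \tag{10}$$

Write $\mathsf D_x$ for the unit mass at $x$. For real $x\ne\pm M$,
$$\mathsf D_{T(x)}=\chi_{-1}(x)+\chi_{1}(x),\qquad\chi_\sigma(x)=\mathbf 1(\sigma x>M)\,\mathsf D_{\sigma M}-\sigma\mathbf 1(x>\sigma M)\,\mathsf D_x .$$
Using this in every coordinate gives $H=\sum_\epsilon H_\epsilon$, where
$$H_\epsilon(u)=\iint\Psi(x,z)\,\mathbf 1(\varphi_0+c\cdot z\le u)\prod_\alpha\chi_{\epsilon_\alpha}(x_\alpha)(dz_\alpha)\,dx .$$
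Only values $z_\alpha\ge\epsilon_\alpha M$ contribute. So $z$ is bounded in this integral, the integral converges absolutely, and $H_\epsilon(u)=0$ for $u<v_\epsilon$.

Expand the product according to the set $S$ of coordinates that use $\mathsf D_{x_\alpha}$. For $\alpha\in S$, set $x_\alpha=z_\alpha=\epsilon_\alpha M+s_\alpha$. For $\alpha\notin S$, set $z_\alpha=\epsilon_\alpha M$ and integrate $\Psi$ over $\epsilon_\alpha x_\alpha>M$. By (10), the resulting function $\Psi_{\epsilon,S}(s)$ is real analytic on all of $\mathbb R^S$. For $u\ge v_\epsilon$, rescaling gives
$$H_\epsilon(u)=\sum_S\Big(\prod_{\alpha\in S}(-\epsilon_\alpha)\Big)(u-v_\epsilon)^{|S|}\int_{s\ge0,\ \sum_Sc_\alpha s_\alpha\le1}\Psi_{\epsilon,S}\big((u-v_\epsilon)s\big)\,ds .$$
The term $S=\emptyset$ is constant and gives an atom. The right side is real analytic for all $u\in\mathbb R$, and we define $j_\epsilon^w$ as its derivative. Since $H$ is constant beyond $v_+$, the first identity in (3) follows by analyticity.

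Summing $H_\epsilon$ only over $\epsilon_\alpha=-1$ replaces $T(x_\alpha)$ by $\max(x_\alpha,-M)$ and leaves the other coordinates truncated. The predictor can exceed $v_+$ only when $x_\alpha>M$, and there this model agrees with the released one. So the second identity in (3) holds for $u>v_+$. Finally,
$$f_\alpha^w(u)=\frac1{c_\alpha}\int\Psi(x,z)\prod_{\beta\ne\alpha}dx_\beta, \tag{11}$$
where $z_\beta=T(x_\beta)$ for $\beta\ne\alpha$, and $x_\alpha=z_\alpha=(u-\varphi_0-\sum_{\beta\ne\alpha}c_\beta z_\beta)/c_\alpha$. By (10), this is real analytic in $u$. The identity therefore extends to $\mathbb R$. ∎

### Appendix 3. Proof of Proposition 2.2

Let $\lambda$ be Lebesgue measure on $(-M,M)$ plus unit masses at $\pm M$. We use the same letter for its powers. Let $\bar K(z\mid u)$ be the $\lambda$-density of $T(Y)$ when $Y$ has density $K(\cdot\mid u)$. It is positive. Near each compact real set, it has a holomorphic extension in $u$ that is bounded uniformly in $z$.

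With $s=e^{-u}$, we have
$$a=\frac{\tau}{1+s},\qquad b=\frac{\tau s}{1+s},\qquad\frac1B=\frac{b\,\Gamma(\tau)}{\Gamma(a)\Gamma(1+b)}.$$
So for $y<M$, the function $K(y\mid u)$ is holomorphic in $s$ near $0$, vanishes at $s=0$, and is bounded by $Ce^{\tau y/2}$. The mass at $M$ is one minus the remaining mass. Together with $K(-y\mid-u)=K(y\mid u)$, this gives, for large $\pm u$,
$$\bar K(z\mid u)=\mathbf 1(z=\pm M)+\sum_{j\ge1}h_j^\pm(z)e^{\mp ju},\qquad|h_j^\pm|\le C^j. \tag{12}$$
In particular, $\bar K$ is bounded.

*Part (a).* Positivity follows from (11). In that integral, the factors $K$ can be replaced by the bounded factors $\bar K$, integrated against $\lambda$. What remains is a nonsingular Gaussian density with one coordinate equal to $u/c_\alpha+O(1)$, integrated over the others. This gives the upper bound. The released predictor is $c_\alpha U_\alpha$ plus a bounded variable, and $U_\alpha$ has the law of $G_0$. This gives the tail asymptotics.

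*An expansion for autoregressive terms.* Shift time so that the released variable is $Y_0$ and the predictor of interest is $\eta_i$. Write
$$\eta_i=\varphi_iY_0+R,\qquad\eta_l=\varphi_lY_0+\zeta_l\quad(0<l<i).$$
The bounded quantities $R$ and $\zeta_l$ are affine functions of $\xi$, $W_1,\dots,W_i$ and $z=(Z_1,\dots,Z_{i-1})$. Among the coordinates of $z$, only $z_1,\dots,z_{l-1}$ enter $\zeta_l$. Conditioning on $e$ and $(Y_s)_{s<0}$ gives
$$|\varphi_i|f_\alpha(u)=E\int K(y\mid\eta_0)\prod_{0<l<i}\bar K(z_l\mid\varphi_ly+\zeta_l)\,\lambda(dz),\qquad y=\frac{u-R}{\varphi_i}. \tag{13}$$
Here $\eta_0$ precedes the release and has its stationary law.

Let $y$ tend to one of $\pm\infty$. Put $\vartheta=b(\eta_0)$ if $y\to\infty$, and $\vartheta=a(\eta_0)$ if $y\to-\infty$. By (2) and (12), the integrand in (13) equals
$$\frac{e^{-\vartheta|y|}}{B(\eta_0)}\Big(\sum_{\gamma\in\mathcal S}Q_\gamma e^{-\gamma|y|}+O(e^{-\tau|y|})\Big), \tag{14}$$
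uniformly in all other variables. The set $\mathcal S$ consists of the nonnegative integer combinations of $1,|\varphi_1|,\dots,|\varphi_{i-1}|$ that are smaller than $\tau$. Each $Q_\gamma$ is a finite sum of products of bounded functions of $z$, exponentials $e^{\pm j\zeta_l}$, and factors $\bar K(z_l\mid\zeta_l)$. The leading coefficient is
$$Q_0=\prod_{0<l<i,\ \varphi_l\ne0}\mathbf 1\big(z_l=M\operatorname{sign}(\varphi_ly)\big)\prod_{0<l<i,\ \varphi_l=0}\bar K(z_l\mid\zeta_l).$$
Integration in the order $z_{i-1},\dots,z_1$ shows that $Q_0$ is a probability density in $z$.

*Part (b).* As $u\to\infty$, the variable $y$ has the sign of $\varphi_i$, and $|y|=(u-R)/|\varphi_i|$. Keeping only $Q_0$, we get
$$f_\alpha(u)=E\big[\Omega\,e^{-\vartheta u/|\varphi_i|}\big]\big(1+O(e^{-\delta u})\big). \tag{15}$$
The random variable $\Omega$ does not depend on $u$ and lies between two positive constants. The support of $\vartheta$ is a nondegenerate interval. Its left endpoint is $b(v_+)$ if $\varphi_i>0$, and $a(v_-)$ if $\varphi_i<0$. This proves (b).

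We also note the following for part (d). Suppose that the integrand in (13) is multiplied by a function of the unreleased regressors and of further values of $W$, lying between two positive constants. Then (15) still holds, with a different $\Omega$.

*Part (c).* For $u=-\varphi_it$, we have $y\to-\infty$ and $|y|=t+R/\varphi_i$. So (13) and (14) give (4) with
$$w_\gamma=\int Q_\gamma\exp\{-(a(\eta_0)+\gamma)R/\varphi_i\}\,\lambda(dz).$$
Here $\eta_0$, $R$ and the $\zeta_l$ are regarded as affine functions on the whole space of $\xi$. The description of $Q_\gamma$ shows that each $w_\gamma$ is a weight.

*Part (d).* Release the term $\beta$ of $\eta_0$, and evaluate $w_0$ on the level set $\eta_0=u$. There $U_\beta$ equals $u/c_\beta$ plus a bounded function of the other regressors. The coefficient of this regressor in $R$ is $c_\beta^+$. Hence
$$R=\frac{c_\beta^+}{c_\beta}\,u+R_1,$$
where $R_1$ is bounded and does not depend on $u$. Since $a(u)=\tau+O(e^{-u})$,
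$$a(u)R/\varphi_i=\kappa_\beta u+\tau R_1/\varphi_i+O(ue^{-u}).$$
Likewise, each $\zeta_l$ is a constant multiple of $u$ plus a bounded quantity that does not depend on $u$. By (12), $Q_0=Q_\infty+O(e^{-\delta u})$ uniformly, where $Q_\infty$ is a probability density in $z$. Thus
$$w_0=e^{-\kappa_\beta u}\,w_\infty\big(1+O(e^{-\delta u})\big),\qquad w_\infty=\int Q_\infty e^{-\tau R_1/\varphi_i}\,\lambda(dz).$$
The factor $w_\infty$ depends only on the unreleased regressors and on $W_1,\dots,W_i$. It lies between two positive constants, which proves (5). If $\beta$ is autoregressive, the note after (15), applied to $\beta$ with the factor $w_\infty$, proves the remaining claim. ∎

### Appendix 4. Proof of Theorem 3.2

Suppose that $F'=F$. By Theorem 3.1, the two models share $\tau$, $\varphi_0$ and the law of the predictor. By Assumption 2, all terms of the first model are active and their coefficients have distinct absolute values.

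*Step 1: matching the terms.* Since $V'=V$, the numbers $|c_\alpha|$ and the numbers $|c'_\beta|$ have the same set of subset sums. So for each set $A$ of active terms of the second model, there is $\iota(A)\in\{0,1\}^n$ with
$$\sum_{\beta\in A}|c'_\beta|=\sum_\alpha\iota_\alpha(A)|c_\alpha|.$$
This vector is unique by Assumption 2. If $\beta\notin A$, the vector $\iota(A\cup\{\beta\})-\iota(A)-\iota(\{\beta\})$ has entries in $\{-2,-1,0,1\}$ and is orthogonal to $(|c_\alpha|)$. It is therefore zero, and $\iota$ is additive.

It follows that the nonzero vectors $\iota(\{\beta\})$ have disjoint supports. Each unit vector is a value of $\iota$, so these vectors are exactly the unit vectors. We may thus label the active terms of the second model so that $|c'_\alpha|=|c_\alpha|$.

The $v_\epsilon$ are distinct, so each $j^1_\epsilon$ is a jump of the common law of the predictor. By (3),
$$f'_\alpha=f_\alpha\qquad\text{for every }\alpha. \tag{16}$$

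*Step 2: types and signs.* By Proposition 2.2(a,b), the tail of $f_\alpha$ shows whether $\alpha$ is exogenous or autoregressive. For an exogenous term it also gives $\operatorname{Var}G_0'=\operatorname{Var}G_0$. Since $v_-+v_+=2\varphi_0\ne0$, we have $b(v_+)=a(-v_+)\ne a(v_-)$. So for an autoregressive term the exponent determines the sign, and $c'_\alpha=c_\alpha$.

*Step 3: comparing the expansions.* We need the following fact. If a finite signed measure $\Lambda$ on $[0,\infty)$ satisfies $\int e^{-xt}\Lambda(dx)=O(e^{-\tau t})$ as $t\to\infty$, then $\Lambda=0$ on $[0,\tau)$.

To see this, put $g(t)=\int_{[0,\tau)}e^{(\tau-x)t}\Lambda(dx)$. This function is entire of exponential type. It is bounded on the closed left half-plane and on the positive real axis. By the Phragmén–Lindelöf theorem in the two remaining quadrants, it is bounded, hence constant. It tends to zero as $t\to-\infty$, so it vanishes, and the fact follows from uniqueness of Fourier transforms.

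Let $k$ be the lag at which the second model carries the coefficient $\varphi_1$. Apply (4) with $i=1$ in the first model and with $i=k$ in the second. The left sides agree by (16). By the fact just proved, on $(0,\tau)$ we have
$$\nu^{w_0}-\nu'^{\,w_0'}=\sum_{\gamma\in\mathcal S',\,\gamma>0}\nu'^{\,w'_\gamma}(\cdot-\gamma)-\sum_{\gamma\in\mathcal S,\,\gamma>0}\nu^{w_\gamma}(\cdot-\gamma).$$
Each measure on the right is piecewise analytic on an interval $(\gamma,\tau+\gamma)$. Lemma 3.1 shows that $j_\epsilon^{w_0}-j_\epsilon'^{\,w_0'}$ is elementary for every $\epsilon$. Summing as in (3), we conclude that
$$f_\beta^{w_0}-f_\beta'^{\,w_0'}\ \text{ is elementary for every active term }\beta. \tag{17}$$

*Step 4: recovering the lags.* We claim that $\kappa_\beta'=\kappa_\beta$ for every $\beta$.

If $\beta$ is autoregressive, both functions in (17) are diffuse. By (16), their exponents differ by $\kappa_\beta-\kappa'_\beta$, so Lemma 2.2 gives the claim.

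If $\beta$ is exogenous, both functions are $O(e^{-\delta u^2})$. By Lemma 2.2 they coincide for large $u$. Now (5), (16) and $f_\beta>0$ give the claim.

Let $\pi(l)$ and $\sigma(j)$ be the lags in the second model of the terms matched with $\varphi_l$ and $\phi_j$. Since $\varphi'_k=\varphi_1$, the claim reads
$$\frac{\varphi'_{\pi(l)+k}}{\varphi'_{\pi(l)}}=\frac{\varphi_{l+1}}{\varphi_l},\qquad\frac{\phi'_{\sigma(j)+k}}{\phi'_{\sigma(j)}}=\frac{\phi_{j+1}}{\phi_j}.$$
The active coefficients have distinct absolute values. Hence $\pi(l+1)=\pi(l)+k$ for $l<p$, and $\sigma(j+1)=\sigma(j)+k$ for $j<q$. The second identity also shows that $\phi'_{\sigma(j)}/\phi_j\in\{-1,1\}$ does not depend on $j$. As $\pi(1)=k$, this is (7) with $h=\sigma(0)$. If the first model has no exogenous variable, Step 2 already gives $\phi'(z)=0$.

*Step 5: the converse.* Take $k$ independent copies $(X^{(j)},G^{(j)})$, $0\le j<k$, of the first model. Set
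$$X'_{kt+j}=X_t^{(j)},\qquad G'_{kt+j-h}=\pm G_t^{(j)}.$$
Then $G'$ satisfies Assumption 1, and $X'$ follows the model with parameter (7). Its marginal CDF is $F$. ∎

### Appendix 5. Proof of Proposition 3.1

Suppose that $F'=F$, and release the term $\phi_0W_0$. By (16), the released predictors have the same law. Given $e$, the $\lambda$-density of $(Z_{-1},\dots,Z_{-p})$ lies between two positive constants in both models. With $\boldsymbol G=(G_0,\dots,G_{-q})$, it follows that
$$E\Phi_u(\boldsymbol G')\asymp E\Phi_u(\boldsymbol G),\qquad\Phi_u(g)=\lambda\Big\{z:\varphi_0+\sum_i\varphi_iz_i+\phi_0g_0+\sum_{j\ge1}\phi_jT(g_{-j})>u\Big\}. \tag{18}$$
The function $\Phi_u$ is bounded. It is zero when $\phi_0g_0<u-C$, and equals a positive constant when $\phi_0g_0>u+C$.

Let $\Sigma$ be the covariance matrix of $\boldsymbol G$, let $\mathbf 1$ be the vector of ones, and put $\Delta=\mu_G'-\mu_G$. The likelihood ratio of $\boldsymbol G'$ to $\boldsymbol G$ is a constant times $\exp(\Delta\mathbf 1^T\Sigma^{-1}\boldsymbol G)$. Since $\operatorname{Cov}(\mathbf 1^T\Sigma^{-1}\boldsymbol G,G_0)=1$, we can write
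$$\mathbf 1^T\Sigma^{-1}\boldsymbol G=G_0/\operatorname{Var}G_0+J,$$
where $J$ is Gaussian, possibly constant, and independent of $G_0$.

Use this ratio to write both expectations in (18) under the law of $\boldsymbol G$. Fix $\varepsilon>0$. By Gaussian tail bounds, the complement of $\{|\phi_0G_0-u|\le\varepsilon u,\ |J|\le\varepsilon u\}$ contributes a fraction $O(e^{-\delta u^2})$ of each expectation. As $\varepsilon$ is arbitrary,
$$\log\frac{E\Phi_u(\boldsymbol G')}{E\Phi_u(\boldsymbol G)}=\frac{\Delta u}{\phi_0\operatorname{Var}G_0}+o(u).$$
By (18), $\Delta=0$. ∎

### Appendix 6. Proof of Theorem 4.1

The CDF $F_\theta(x)$ is an integral of Beta CDFs against $P_\theta$, with shape parameters in a compact subset of $(0,\infty)^2$. By Lemma 2.1(b), $F_\theta(x)$ and all its $x$-derivatives are continuously differentiable in $(\theta,x)$. Moreover, $F_\theta$ and $\partial_\theta F_\theta$ are analytic in $x\in(0,1)$.

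*Step 1: global separation.* Put $\Delta(\theta',x)=F_{\theta'}(x)-F_\theta(x)$. If $\theta'\notin\mathcal E$, every zero of $\Delta(\theta',\cdot)$ has finite multiplicity. If all grid points are zeros, then $(\theta',\boldsymbol x)$ lies in one of the countably many sets
$$\big\{\partial_x^{l_j}\Delta(\theta',x_j)=0\ne\partial_x^{l_j+1}\Delta(\theta',x_j),\ j=1,\dots,d\big\},\qquad l_1,\dots,l_d\ge0 .$$
By the implicit function theorem, each such set is empty or an $r$-dimensional $C^1$ manifold. Its projection to $(0,1)^d$ is null, because $d>r$. So for almost every grid, $F_{\theta'}(\boldsymbol x)=F_\theta(\boldsymbol x)$ implies $\theta'\in\mathcal E$.

*Step 2: the derivative is injective.* Work at a point of $\mathcal E$, which also satisfies Assumption 2. Let a dot denote the derivative in a direction $\dot\theta$, and suppose that $\dot F\equiv0$. Differentiating the density $(1+e^y)^{-\tau}\hat\nu(y)$ gives
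$$\dot{\hat\nu}(y)=\dot\tau\log(1+e^y)\,\hat\nu(y).$$
Both $\hat\nu$ and $\dot{\hat\nu}$ are entire, while $\log(1+e^y)$ has no meromorphic extension to $\mathbb C$. Hence $\dot\tau=0$ and $\dot{\hat\nu}=0$.

Write $\eta(\xi)$ for the predictor as a function of the regressors. Then $\dot\eta(\xi)$ is affine in $\xi$, and its coefficients are the remaining entries of $\dot\theta$. Differentiating $\hat\nu(y)=\int e^{a(\eta)y}B(\eta)^{-1}dP_\theta$ gives
$$y\int e^{xy}\sigma_1(dx)+\int e^{xy}\sigma_0(dx)=0 .$$
Here $\sigma_0$ is a finite signed measure with compact support. The measure $\sigma_1$ is the image under $a(\eta)$ of
$$\frac{a(\eta)b(\eta)}{\tau B(\eta)}\,\dot\eta\,dP_\theta .$$
So the distributional derivative of $\sigma_1$ is the finite measure $\sigma_0$. Consequently $\sigma_1$ has a bounded density and no atoms.

Up to a null set, the event $\{\eta_0=v_\epsilon\}$ is the event that $\xi$ equals one particular corner of its cube. This event has positive probability. Thus $\dot\eta$ vanishes at every corner, and $\dot\theta=0$.

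The $r$ components of $\partial_\theta F_\theta$ are therefore linearly independent analytic functions. The determinant of their values at $x_1,\dots,x_r$ is analytic and not identically zero. So for almost every grid, the Jacobian of $\theta'\mapsto F_{\theta'}(\boldsymbol x)$ has rank $r$ at each point of the finite set $\mathcal E$.

*Step 3: part (a).* Take a grid for which Steps 1 and 2 hold, and suppose that (8) fails. Then there is a convergent sequence $\theta_l\in\mathcal K\setminus\mathcal E$ with
$$|F_{\theta_l}(\boldsymbol x)-F_\theta(\boldsymbol x)|=o\big(\operatorname{dist}(\theta_l,\mathcal E)\big).$$
By Step 1, its limit lies in $\mathcal E$. This contradicts the full rank of the Jacobian there.

*Step 4: part (b).* Apply the Borsuk–Ulam theorem to the continuous map $\theta'\mapsto F_{\theta'}(\boldsymbol x)\in\mathbb R^d$ on a small $(r-1)$-dimensional sphere around $\theta$. Two antipodal points have the same image. If the sphere is small enough, both satisfy Assumption 2, and they are not related by negating the $\phi_j$. By Theorem 3.2 their CDFs differ. The same argument applies to quantiles, which are continuous in $\theta'$ because the CDFs are strictly increasing. ∎
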